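\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\ol}{\overline}
\newcommand{\conv}{\textup{co}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\reach}{\cP \overset{\cP}{\longrightarrow} \cF_0}

\begin{document}

\title[Reach Control on Polytopes]{Reach Control on Polytopes by Nearly
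Time-Optimal Piecewise Affine Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the reach control problem for an arbitrary affine system on an arbitrary
full-dimensional polytope, with inputs in a polyhedron. A trajectory is said to exit
through the prescribed facet if, as it leaves, its overshoot across the other facets is
negligible compared with its overshoot across that facet. We prove that if every state
can be made to exit by an open-loop control, then one piecewise affine feedback on a
finite triangulation makes all states exit. No assumption is made on the possible
equilibria, on controllability, or on strictly inward pointing velocities. The
closed-loop exit time can be kept below any continuous function that strictly exceeds the
optimal open-loop exit time. Broucke and Ganness obtained an equivalence of this kind for
simplices with unconstrained inputs whose possible equilibria form a face. Examples show
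that a condition on the manner of exit is needed, and that polyhedral input sets cannot be
replaced by compact convex ones.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}
\label{sec:intro}

This paper concerns the {\em reach control problem} (RCP), in which all trajectories of an
affine system on a polytope must be driven out of the polytope through a given facet. The
problem originates with Habets and van Schuppen \cite{HVS04} and took its present form in
\cite{HVS06,RB06}. It serves as a building block for hybrid controllers: the state space
is cut into cells, and a global specification is met by passing the state from one cell to
the next. Continuous feedback can fail on instances that are solvable by open-loop
controls \cite{MEB10,BG}. It is therefore natural to ask which class of feedbacks is large
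enough to solve every instance that open-loop controls can solve.

Discontinuous piecewise affine (PWA) feedback is known to suffice in two settings. Lin and
Broucke \cite{LB} treat controllable systems with $n$ states and $n-1$ inputs on
polytopes. Broucke and Ganness \cite{BG} treat any number of inputs on a simplex, provided
the possible equilibria in the simplex form a face; see \cite{AB13} for a time-varying
alternative in that setting. Work without the face assumption has addressed affine
feedback for single-input systems \cite{SB14}, obstructions to affine and continuous
feedback \cite{MOB16,OB17}, and Lyapunov-like certificates on polytopes \cite{HB15}. For
nonlinear systems, open-loop controls can be converted into the patchy feedbacks of Ancona
and Bressan \cite{AB99}, which can be made nearly optimal \cite{AB07,BP}. The
state-constrained theory \cite{CS03,PRIULI} assumes a strictly inward pointing velocity at
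each boundary point and steers to a neighborhood of the target. In RCP such velocities
need not exist, and the exit facet must actually be crossed.

\section{Contributions}

The main theorem of \cite{BG} states that, for a simplex with unconstrained inputs whose
possible equilibria form a face, RCP is solvable by PWA feedback if and only if it is
solvable by open-loop controls. Our main result, Theorem~\ref{thm:main}, goes further in
three respects. First, the assumption on equilibria is removed, and no controllability,
genericity or inward pointing assumption takes its place. Second, the state space may be
any full-dimensional polytope, and the inputs may be confined to any nonempty polyhedron.
Third, the feedback is nearly time-optimal from all initial states at once: its exit time
lies below any prescribed continuous function that strictly exceeds the optimal open-loop
exit time.

Our notion of open-loop solvability differs from that of \cite{BG}. We do not impose their
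lower bound on the speed or their invariance conditions; the feedback we construct
satisfies both. Instead we require that a trajectory leaving at the rim of the exit facet
go through that facet and not through a neighboring one (Definition~\ref{def:exit}).
Example~\ref{ex:rim} shows that a requirement of this kind is needed even in the setting
of \cite{BG}. If one knows only that every state can reach the exit facet within the
polytope, then PWA feedback still solves RCP once that facet is moved inward by an
arbitrarily small amount (Theorem~\ref{thm:eta}). Unlike \cite{BG}, we obtain no bound on
the number of simplices, because our construction uses compactness.

The difficulty can be described informally as follows. An open-loop trajectory may be
forced to run along the boundary of the polytope, so that the same input violates the
constraints from nearby initial states. We would like to replace it by a trajectory of
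Lipschitz feedbacks that never point out through a forbidden facet, since such feedbacks
serve a whole neighborhood. Under these feedbacks, however, the distance to a forbidden
facet decays at most exponentially, whereas an open-loop trajectory can hit the facet and
leave it infinitely often. Two tools close this gap. The first shows, by a Laplace
transform, that wherever a trajectory satisfying polyhedral constraints starts, an
analytic one starts too. The second is a smoothing formula which blends the given
trajectory with the analytic one, and produces an exact trajectory having the required
decay bound. Together they show that switching among continuous PWA feedbacks achieves the
optimal open-loop exit time. We then turn switching in time into switching in space, using
polyhedral patches on which one piecewise quadratic function decreases.

Section~\ref{sec:back} formulates the problem. Section~\ref{sec:necessary} derives the
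invariance conditions and the continuous feedbacks they provide. Section~\ref{sec:time}
compares these feedbacks with open-loop controls. Section~\ref{sec:pwa} contains the
synthesis and the main result, and Section~\ref{sec:examples} gives examples. The proofs
for Section~\ref{sec:necessary} are deferred to the Appendix.

{\em Notation.} \
For $s \in \RR$ we write $s^+ := \max\{s,0\}$ and $s^- := \max\{-s,0\}$. Norms are
Euclidean, $\conv$ denotes convex hull, $\intr$ denotes interior, and $D := d/dt$. A
{\em polyhedron} is an intersection of finitely many closed half-spaces, possibly the
whole space. A map on a convex set is {\em continuous piecewise affine} (CPA) if its
domain is a finite union of polyhedra on each of which it is affine. CPA maps are globally
Lipschitz, and compositions of CPA maps are CPA. Numbered statements of \cite{BG} refer to
its arXiv version.

\section{Problem Statement}
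\label{sec:back}

Let $\cP \subset \RR^n$ be an $n$-dimensional polytope with facets $\cF_0,\ldots,\cF_r$
and unit outward normals $h_0,\ldots,h_r$. Let $\ell_j$ be the affine function with
gradient $-h_j$ that vanishes on $\cF_j$. The {\em exit facet} is $\cF_0$. With
$I := \{1,\ldots,r\}$, put
\[
\cQ := \{ x ~|~ \ell_j(x) \ge 0, ~j \in I \} \,, \qquad \text{so that} \qquad
\cP = \{ x \in \cQ ~|~ \ell_0(x) \ge 0 \} \,.
\]
We write $\hat{x}$ for the point of $\cP$ nearest to $x$, and $d(x) := \|x - \hat{x}\|$.
The control system is
\begin{equation}
\label{eq:sys}
\dot{x} = Y(x,u) := Ax + Bu + a \,, \qquad u \in \cU \,,
\end{equation}
where $A \in \RR^{n \times n}$, $B \in \RR^{n \times m}$ and $a \in \RR^n$ are arbitrary,
and $\cU \subset \RR^m$ is a nonempty polyhedron. These are standing assumptions.
Equilibria are possible only in $\cO := \{ x ~|~ Ax + a \in \textup{Im}(B) \}$. In
\cite{BG}, $\cP$ is a simplex, $\cU = \RR^m$, and $\cG := \cP \cap \cO$ is empty or a face.

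An {\em open-loop control} is a measurable function with values in $\cU$ that is bounded
on compact intervals. A {\em trajectory} is a solution of \eqref{eq:sys} under such a
control.

\begin{defn}
\label{def:exit}
A trajectory $x(\cdot)$ {\em exits through $\cF_0$ at time $T \ge 0$} if:
\begin{enumerate}
\item[(E1)]
$x(t) \in \cP$ on $[0,T]$, $x(T) \in \cF_0$, and $x(t) \notin \cP$ on $(T,T+\gamma)$ for
some $\gamma > 0$.
\item[(E2)]
For each $\epsilon > 0$, we have $\ell_j(x(t))^- \le \epsilon \, \ell_0(x(t))^-$ for all
$j \in I$ and all $t > T$ sufficiently close to $T$.
\end{enumerate}
Let $T^*(x_0) \in [0,\infty]$ be the infimum of the times at which trajectories from
$x_0 \in \cP$ exit through $\cF_0$. We say {\em $\reach$ by open-loop controls} if
$T^*(x_0) < \infty$ for each $x_0 \in \cP$.
\end{defn}

No uniformity in $x_0$ is required of the controls or of the times. Condition (E1) is the
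usual one. Condition (E2) is automatic when $x(T)$ is in the relative interior of $\cF_0$.
Together they imply $\ell_0(x(t)) < 0$ just after $T$. For other notions of exit and their
relationship, see Ornik and Broucke \cite{OB18}.

For $x \in \cP$ define the cone
\[
\cC(x) := \{ y \in \RR^n ~|~ h_j \cdot y \le 0 \text{ for all } j \in I
\text{ with } x \in \cF_j \} \,.
\]
The {\em invariance conditions are solvable} if for each vertex $p$ of $\cP$ there is
$u_p \in \cU$ with $Y(p,u_p) \in \cC(p)$. Since (E1) refers to times after $T$, a
feedback must be defined slightly beyond $\cP$. By a {\em state feedback} we mean a
bounded Borel map $f : \Omega \to \cU$ on an open set $\Omega \supset \cP$. Its
{\em closed-loop trajectories} are the maximal forward Carath\'eodory solutions of
$\dot{x} = Y(x,f(x))$ in $\Omega$.

\begin{prob}[RCP]
\label{prob0}
Find a state feedback $f$ with the following properties.
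\begin{enumerate}
\item[(i)]
From each point of $\cP$ there is a closed-loop trajectory, and every closed-loop
trajectory starting in $\cP$ exits through $\cF_0$.
\item[(ii)]
$\inf_{x \in \cP} \| Y(x,f(x)) \| > 0$.
\item[(iii)]
$Y(x,f(x)) \in \cC(x)$ for all $x \in \cP$.
\end{enumerate}
\end{prob}

If $f$ has these properties we say $\reach$ by $f$. Conditions (ii) and (iii) come from
\cite{BG}, so a solution of Problem~\ref{prob0} also solves RCP in their sense.

\begin{rem}
\label{rem:compare}
In \cite[Definition~6]{BG}, open-loop trajectories must satisfy (E1) and, for
$t \in [0,T]$, the analogues of (ii) and (iii). If the velocity $y$ of such a trajectory at
time $T$ has $h_0 \cdot y > 0$, then holding the input constant after $T$ gives (E2),
because $\ell_0^-$ grows linearly while $\ell_j^- = O((t-T)^2)$. Thus (E2) adds something
only for exits that are at the rim of $\cF_0$ and are not transversal. Condition (iii) was
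introduced in \cite{BG} to forbid sliding along $\cF_0$ and out over the rim. When imposed
on an open-loop control only up to time $T$, it does not quite achieve this, as the next
example shows.
\end{rem}

\begin{exmp}
\label{ex:rim}
Let $\cP = \conv\{0,e_1,e_2,e_3\} \subset \RR^3$, where the $e_i$ are the standard basis
vectors. Put $\xi := 1 - x_1 - x_2 - x_3$ and $\cF_0 = \cP \cap \{\xi = 0\}$. Consider
\[
\dot{x}_1 = x_3 + u \,, \qquad \dot{x}_2 = -u \,, \qquad \dot{x}_3 = \xi \,,
\qquad u \in \RR \,.
\]
Here $\cG = \conv\{e_1,e_2\}$ is a face. Regardless of the input, $\dot{x}_3 = \xi$ and
$\dot{\xi} = -x_3 - \xi$, which is a stable focus. So from $\cP \setminus \cG$, $\xi$
crosses zero transversally in finite time, and until then $x_3 \ge 0$ and $x_1 + x_2$ is
nondecreasing. Use $u = 0$ while $x_1 + x_2 < 1/2$. Afterwards use $u = \pm 2$, taking
$u = 2$ from each time that $x_1 = 0$ and $u = -2$ from each time that $x_2 = 0$. From a
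point of $\cG$, use $u = -2$, except that $u = 2$ at the single instant when the state
passes $e_2$. These controls meet all requirements of \cite[Definition~6]{BG}, read
literally.

However, the line through $\cG$ is invariant under every input and lies in
$\{\xi = 0\}$, so no trajectory from $\cG$ satisfies (E1) and (E2). A feedback satisfying
(ii) and (iii) points strictly into $\cG$ at $e_1$ and $e_2$. Hence a trajectory whose
right derivative is the one prescribed by the feedback never leaves $\cG$. This situation
is meant to be excluded by \cite[Lemma~22]{BG}, whose proof tacitly applies the invariance
conditions beyond time $T$. Condition (E2) states explicitly what is required there.
\end{exmp}

\section{Necessary Conditions}
\label{sec:necessary}

We begin with the necessity of the invariance conditions. For simplices this is
\cite[Theorem~7]{BG}; for the question on polytopes without (E2), see \cite{HLB16}.

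\begin{thm}
\label{thm:inv}
Suppose that from each vertex of $\cP$ there is a trajectory with $\ell_j(x(t))^- = o(t)$
as $t \downarrow 0$ for all $j \in I$. Then the invariance conditions are solvable. In
particular, they are solvable if $\reach$ by open-loop controls.
\end{thm}

The invariance conditions supply a large family of continuous feedbacks. To construct them
we need two known facts: the piecewise affine structure of parametric quadratic programs
\cite{EXPLICIT} and Hoffman's error bound \cite{HOFFMAN}.

\begin{lem}
\label{lem:proj}
Fix a matrix $G$. For those $b$ for which $\{ w ~|~ Gw \le b \}$ is nonempty, let
$\Pi(v,b)$ be the point of this set nearest to $v$. Then $\Pi$ is CPA, and there is a
constant $H$, depending only on $G$, such that
$\| \Pi(v,b) - v \| \le H \max_i (Gv - b)_i^+$.
\end{lem}

Suppose the invariance conditions are solvable. For $x \in \cP$ and $L > 0$ put
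\[
\cU_L(x) := \{ u \in \cU ~|~ h_j \cdot Y(x,u) \le L \, \ell_j(x), ~j \in I \} \,.
\]
There is $L_0 > 0$ such that $u_p \in \cU_L(p)$ for all vertices $p$ and all $L \ge L_0$.
Since the graph of $\cU_L$ is convex, $\cU_L(x) \ne \emptyset$ for all $x \in \cP$ and
$L \ge L_0$. For such $L$, and for $(x,v) \in \RR^n \times \RR^m$, let $\pi_L(x,v)$ be the
point of $\cU_L(\hat{x})$ nearest to $v$. This is the safety filter of the theory of
control barrier functions \cite{AMES,MMA}. By Lemma~\ref{lem:proj}, $\pi_L$ is CPA, and for
$v \in \cU$,
\begin{equation}
\label{eq:filter}
\| \pi_L(x,v) - v \| \le H \Bigl[ \max_{j \in I}
\bigl( h_j \cdot Y(x,v) - L \ell_j(x) \bigr)^+ + (\|A\| + L) \, d(x) \Bigr] \,.
\end{equation}
From now on $H$ denotes the constant in \eqref{eq:filter}. It does not depend on $L$,
because $L$ does not appear in the coefficients of $u$.

\begin{defn}
A {\em safe law} is a CPA map $\kappa : \RR^n \to \cU$ whose vector field
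$g_\kappa(x) := Y(x,\kappa(x))$ satisfies $g_\kappa(x) \in \cC(x)$ for all $x \in \cP$.
\end{defn}

For example, $\pi_L(\cdot,v)$ is a safe law for every $v$ and every $L \ge L_0$. Under a
safe law, a trajectory can leave $\cP$ only in the manner of Definition~\ref{def:exit}.

\begin{lem}
\label{lem:safe}
Let $\kappa$ be a safe law, and let $\dot{z} = g_\kappa(z)$ with $z(0) \in \cP$. Then
either $z(t) \in \cP$ for all small $t > 0$, or $z(\cdot)$ exits through $\cF_0$ at
time $0$.
\end{lem}

\section{The Switched Exit Time}
\label{sec:time}

Throughout this section we assume the invariance conditions are solvable. A
{\em schedule} is a finite list of safe laws, applied one after another for prescribed
durations. For $x \in \RR^n$, the {\em switched exit time} $\tau(x) \in [0,\infty]$ is the
infimum of the total durations of the schedules that take $x$ to a point outside $\cP$.
Thus $\tau = 0$ outside $\cP$.

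The endpoint of a schedule depends continuously on the initial state, and the complement
of $\cP$ is open. Hence $\tau$ is upper semicontinuous. Also
\begin{equation}
\label{eq:easy}
T^*(x) \le \tau(x) \,, \qquad x \in \cP \,.
\end{equation}
Indeed, if a schedule generates a trajectory $z(\cdot)$ from $x$ that ends outside $\cP$,
then Lemma~\ref{lem:safe} shows that $z(\cdot)$ exits through $\cF_0$ at the time
$\max\{ t ~|~ z([0,t]) \subset \cP \}$. Our aim is to reverse \eqref{eq:easy}. The first
lemma describes what happens when an input is passed through the filter.

\begin{lem}
\label{lem:compare}
Let $L \ge L_0$, and let $z(\cdot)$ be a trajectory with a continuous input $v(\cdot)$.
Define the {\em filtered trajectory} by $\dot{w} = Y(w,\pi_L(w,v(t)))$, $w(0) = z(0)$. Then
\begin{equation}
\label{eq:dp}
\tau(z(0)) \le t + \tau(w(t)) \,,
\end{equation}
and, for a constant $\lambda$ depending on $L$,
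\begin{equation}
\label{eq:compare}
\| w(t) - z(t) \| \le H \|B\| \, e^{\lambda t} \int_0^t
\bigl[ m_L(s) + (\|A\| + L) \, d(z(s)) \bigr] \, ds \,,
\end{equation}
where $m_L := \max_{j \in I} \bigl( (D + L) \, \ell_j(z) \bigr)^-$.
\end{lem}

\begin{proof}
Approximate $v$ uniformly on $[0,t]$ by step functions $v_k$. The laws
$\pi_L(\cdot,v_k(s))$ form a schedule, whose trajectory $w_k$ from $z(0)$ satisfies
$\tau(z(0)) \le t + \tau(w_k(t))$. Since $\pi_L$ is Lipschitz, $w_k(t) \to w(t)$, and upper
semicontinuity gives \eqref{eq:dp}. Next,
\[
\| \dot{w} - \dot{z} \| \le \lambda \| w - z \| + \|B\| \, \| \pi_L(z,v) - v \| \,,
\]
and $h_j \cdot Y(z,v) - L \ell_j(z) = -(D+L) \ell_j(z)$. So \eqref{eq:compare} follows from
\eqref{eq:filter} and Gronwall's inequality.
\end{proof}

To use \eqref{eq:compare} we need trajectories for which $m_L$ is small. Analytic
trajectories are the starting point, and the next lemma produces them from measurable
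data. The passage between rational functions and analytic germs in its proof is familiar
from linear complementarity systems \cite{HSW99}.

\begin{lem}
\label{lem:analytic}
Let $\cZ \subset \RR^n$ be a polyhedron and $\psi$ an affine function. Suppose a trajectory
satisfies $x(t) \in \cZ$ and $\psi(x(t)) > 0$ for $t \in (0,\gamma]$. Then there is an
analytic solution $(z(\cdot),v(\cdot))$ of $\dot{z} = Y(z,v)$, $z(0) = x(0)$, such that
\[
(z(t),v(t)) \in \cZ \times \cU \,, \qquad \psi(z(t)) > 0
\]
for all small $t > 0$. Moreover, if $\cZ \times \cU$ is described by finitely many affine
inequalities $\chi \ge 0$, then there is $c > 0$ such that, for each of them,
\begin{equation}
\label{eq:decay}
(D + c) \, \chi(z(t),v(t)) \ge 0 \qquad \text{for all small } t \ge 0 \,.
\end{equation}
\end{lem}

\begin{proof}
Let $p := x(0)$ and let $u(\cdot)$ be the input. Let $\cU_0 \subset \cU$ be a polytope
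containing $u([0,\gamma])$. Redefine $(x(t),u(t)) := (x(\gamma),u(\gamma))$ for
$t > \gamma$. For $\sigma > 0$, the average
\[
(x_\sigma,u_\sigma) := \frac{1}{\sigma} \int_0^\infty e^{-t/\sigma} (x(t),u(t)) \, dt
\]
lies in $\cZ \times \cU_0$. The contribution of $[\gamma/4,\gamma/2]$ alone gives
$\psi(x_\sigma) \ge c_0 \sigma^{-1} e^{-\gamma/(2\sigma)}$ with $c_0 > 0$. Integrating by
parts,
\[
x_\sigma - p = \int_0^\gamma e^{-t/\sigma} \dot{x}(t) \, dt
= \sigma Y(x_\sigma,u_\sigma) - \sigma e^{-\gamma/\sigma} Y(x(\gamma),u(\gamma)) \,.
\]
For small $\sigma$ define $\xi(\sigma,w) := (I_n - \sigma A)^{-1}(p + \sigma Bw + \sigma a)$,
where $I_n$ is the identity matrix. Then
$\xi(\sigma,u_\sigma) - x_\sigma = O(\sigma e^{-\gamma/\sigma})$ as $\sigma \downarrow 0$.

Write $\cZ = \bigcap_i \{ \zeta_i \ge 0 \}$ with $\zeta_i$ affine, and consider the polytope
\[
\Gamma_\sigma := \{ (w,s) \in \cU_0 \times [0,1] ~|~
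\zeta_i(\xi(\sigma,w)) + s \ge 0 \text{ for all } i \} \,.
\]
For small $\sigma$, the point $(u_\sigma,e^{-\gamma/\sigma})$ belongs to $\Gamma_\sigma$
and satisfies
\begin{equation}
\label{eq:vertex}
\psi(\xi(\sigma,w)) > e^{\gamma/(2\sigma)} s \,.
\end{equation}
This inequality is affine in $(w,s)$, so it holds at some vertex of $\Gamma_\sigma$. A
vertex is the unique solution of $m+1$ of the defining inequalities taken as equations.
There are finitely many such systems, and their coefficients are rational in $\sigma$. By
Cramer's rule, there are rational functions $w(\sigma)$, $s(\sigma)$ and a sequence
$\sigma_k \downarrow 0$ along which $(w(\sigma),s(\sigma))$ lies in $\Gamma_\sigma$ and
satisfies \eqref{eq:vertex}. Being bounded along the sequence, $w$ has no pole at $0$. By
\eqref{eq:vertex}, $s(\sigma_k) = O(e^{-\gamma/(2\sigma_k)})$, so the rational function $s$
vanishes identically. Writing $\xi(\sigma) := \xi(\sigma,w(\sigma))$, we conclude that
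\begin{equation}
\label{eq:exact}
(\xi(\sigma_k),w(\sigma_k)) \in \cZ \times \cU \,, \qquad \psi(\xi(\sigma_k)) > 0 \,.
\end{equation}

Expand $\xi(\sigma) = \sum_i z_i \sigma^i$ and $w(\sigma) = \sum_i w_i \sigma^i$ near $0$.
The identity $\xi = p + \sigma Y(\xi,w)$ gives $z_0 = p$, $z_1 = Y(z_0,w_0)$, and
$z_{i+1} = A z_i + B w_i$ for $i \ge 1$. Therefore the entire functions
\[
z(t) := \sum_i z_i \frac{t^i}{i!} \,, \qquad v(t) := \sum_i w_i \frac{t^i}{i!}
\]
satisfy $\dot{z} = Y(z,v)$ and $z(0) = p$. For any affine $\chi$, the $i$th Taylor
coefficient of $\chi(z(t),v(t))$ is that of $\chi(\xi(\sigma),w(\sigma))$ divided by $i!$.
The two functions thus have the same sign for small positive arguments, and
\eqref{eq:exact} yields the first assertion.

Finally, \eqref{eq:decay} holds for large $c$ if $\chi(z(0),v(0)) > 0$. If
$\chi(z(0),v(0)) = 0$, it holds because a nonnegative analytic function that vanishes at
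$0$ is nondecreasing on a short interval to the right of $0$.
\end{proof}

We can now treat the motion before the exit.

\begin{lem}
\label{lem:before}
If a trajectory satisfies $x(t) \in \cQ$ on $[0,T]$, then
$\tau(x(0)) \le T + \tau(x(T))$.
\end{lem}

\begin{proof}
The set of $t \in [0,T]$ with $\tau(x(0)) \le t + \tau(x(t))$ contains $0$, and it is closed
by upper semicontinuity. We must show that its largest element is $T$. After shifting time
to that element, it suffices to prove the following: if $T > 0$, then
$\tau(x(0)) \le \gamma + \tau(x(\gamma))$ for some $\gamma \in (0,T]$.

Describe $\cQ \times \cU$ by affine inequalities $\chi \ge 0$, among which are
$\ell_j \ge 0$, $j \in I$. Lemma~\ref{lem:analytic}, with $\cZ = \cQ$ and $\psi = 1$, gives
$(z,v)$ and $c$. Choose $\gamma \in (0,T]$ so that its conclusions hold on $[0,\gamma]$.
For $0 < \sigma < \min\{1/c,1/L_0\}$ define the operator
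\[
(R\varphi)(t) := \frac{1}{\sigma} \int_0^t e^{-(t-s)/\sigma} \varphi(s) \, ds \,.
\]
It satisfies $(1 + \sigma D) R\varphi = \varphi$ almost everywhere. Also
$D R\varphi = R D\varphi$ if $\varphi$ is Lipschitz and $\varphi(0) = 0$. With $u$ the input
of $x$, put
\begin{equation}
\label{eq:smooth}
\ol{x} := z + (1 - c\sigma) R(x - z) \,, \qquad
\ol{u} := v + (1 - c\sigma) R(u - v) \,.
\end{equation}
Then $\ol{u}$ is Lipschitz, $\ol{x}(0) = x(0)$, and $D\ol{x} = Y(\ol{x},\ol{u})$. For each
$\chi$ we have
$\chi(\ol{x},\ol{u}) = \chi(z,v) + (1 - c\sigma) R \bigl( \chi(x,u) - \chi(z,v) \bigr)$.
Hence, almost everywhere on $[0,\gamma]$,
\begin{equation}
\label{eq:key}
(1 + \sigma D) \, \chi(\ol{x},\ol{u})
= (1 - c\sigma) \, \chi(x,u) + \sigma (D + c) \, \chi(z,v) \ge 0 \,.
\end{equation}
Since $\chi(\ol{x},\ol{u}) \ge 0$ at $t = 0$, it remains nonnegative. In particular
$\ol{u}(t) \in \cU$, so $\ol{x}$ is a trajectory.

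Apply Lemma~\ref{lem:compare} to $(\ol{x},\ol{u})$ with $L = 1/\sigma$, and let $w$ be the
filtered trajectory. By \eqref{eq:key} with $\chi = \ell_j$, we have $m_L = 0$. If
$w(t) \notin \cP$ for some $t \le \gamma$, then $\tau(x(0)) \le \gamma$ by \eqref{eq:dp}.
Otherwise $d(\ol{x}) \le \| w - \ol{x} \|$ on $[0,\gamma]$, so \eqref{eq:compare} and
Gronwall's inequality give $w = \ol{x}$. In both cases
$\tau(x(0)) \le \gamma + \tau(\ol{x}(\gamma))$. As $\sigma \downarrow 0$ we have
$\ol{x}(\gamma) \to x(\gamma)$, and upper semicontinuity finishes the proof.
\end{proof}

It remains to treat the exit itself, which may be tangential to any order. Here we use
(E2), and the fact that $H$ is independent of $L$.

\begin{lem}
\label{lem:at}
If a trajectory $x(\cdot)$ exits through $\cF_0$ at time $T$, then $\tau(x(T)) = 0$.
\end{lem}

\begin{proof}
We may take $T = 0$. Fix $\epsilon > 0$ with $\epsilon H \|B\| < 1$, and put
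\[
\cZ := \{ y ~|~ \ell_j(y) - \epsilon \ell_0(y) \ge 0, ~j \in I \} \,, \qquad
\psi := -\ell_0 \,.
\]
By (E1) and (E2), Lemma~\ref{lem:analytic} applies. Let $(z,v)$ and $c$ be as in that
lemma, and let $L := \max\{c,L_0\}$. Since $\ell_0(z(0)) = 0$, there are $b > 0$ and an
integer $k \ge 1$ such that
\[
\ell_0(z(t)) = -b t^k + O(t^{k+1}) \,.
\]
As $z(t) \in \cZ$, every inequality defining $\cP$ is violated by at most $O(t^k)$. So
$d(z(t)) = O(t^k)$ by Lemma~\ref{lem:proj}. By \eqref{eq:decay}, for $j \in I$ and small $t$,
\[
(D + L) \, \ell_j(z) \ge \epsilon (D + L) \, \ell_0(z) = -\epsilon b k t^{k-1} + O(t^k) \,.
\]
Thus $m_L(t) \le \epsilon b k t^{k-1} + O(t^k)$. By \eqref{eq:compare}, the filtered
trajectory satisfies $\| w(t) - z(t) \| \le \epsilon H \|B\| \, b t^k + O(t^{k+1})$. Hence
\[
\ell_0(w(t)) \le -(1 - \epsilon H \|B\|) \, b t^k + O(t^{k+1}) < 0
\]
for all small $t > 0$. For these $t$, \eqref{eq:dp} gives $\tau(x(0)) \le t$.
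\end{proof}

\begin{thm}
\label{thm:tau}
If the invariance conditions are solvable, then $\tau = T^*$ on $\cP$. In particular,
$T^*$ is upper semicontinuous.
\end{thm}

\begin{proof}
If a trajectory from $x_0$ exits through $\cF_0$ at time $T$, then $\tau(x_0) \le T$ by
Lemmas~\ref{lem:before} and~\ref{lem:at}. So $\tau \le T^*$, and \eqref{eq:easy} is the
reverse inequality.
\end{proof}

\section{Piecewise Affine Feedback}
\label{sec:pwa}

We use the feedback class of \cite{BG}, including their supervisory rule for points shared
by several simplices.

\begin{defn}
\label{def:pwa}
A state feedback $f$ is a {\em piecewise affine feedback} if there is a triangulation of
$\cP$, with $n$-dimensional simplices $\cS^1,\ldots,\cS^N$, and there are affine maps
$f^1,\ldots,f^N$, such that
\begin{enumerate}
\item[(DS)]
$f(x) = f^k(x)$ for $x \in \cP$, where $k$ is the largest index with $x \in \cS^k$.
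\end{enumerate}
\end{defn}

The synthesis has two steps. Lemma~\ref{lem:flow} converts a bound on $\tau$ into a
function $V$, a minimum of finitely many quadratics, each of which decreases under some
safe law wherever it attains the minimum. This plays the role of a control flow function
\cite{HB15}. The quadratic inf-convolution in the proof is due to \cite{CLSS}, and minima
of quadratics are used for nearly optimal synthesis in \cite{AB07}. We then cover $\cP$ by
ordered patches, following the idea of \cite{AB99}. Our patches are closed and polyhedral,
and they are shaped so that $V$ itself decreases throughout each of them. Consequently no
time is lost in switching.

\begin{lem}
\label{lem:flow}
Let $\theta : \cP \to \RR$ be continuous with $\tau < \theta$ on $\cP$. There are a finite
set $\cN$, safe laws $\kappa_i$ with vector fields $g_i$, and quadratic functions
$V_i \ge 0$ on $\RR^n$, $i \in \cN$, with the following properties. Put $V := \min_i V_i$
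and $\cR_i := \{ y \in \RR^n ~|~ V_i(y) = V(y) \}$.
\begin{enumerate}
\item[(V1)] $V < \theta$ on $\cP$.
\item[(V2)] $\nabla V_i \cdot g_i < -1$ on $\cR_i \cap \cP$.
\item[(V3)] Each $\cR_i$ is a polyhedron, and $\cR_i \cap \cP$ is $n$-dimensional.
\end{enumerate}
\end{lem}

\begin{proof}
Each $x \in \cP$ is taken outside $\cP$ by a schedule of duration less than $\theta(x)$,
and the same schedule works near $x$. By compactness there are a finite set $\cK$ of safe
laws, $\rho > 0$, and $\epsilon \in (0,1/4)$ with this property: each $x \in \cP$ is taken
into $\{ d \ge 2\rho \}$ by a schedule from $\cK$ of duration at most
$(1 - 4\epsilon)\theta(x)$. Let $\lambda$ be a common Lipschitz constant of the fields
$g_\kappa$, $\kappa \in \cK$. Let $\Theta := \max_{\cP} \theta$, and choose a Lipschitz
function $\omega : \RR^n \to [0,\Theta]$ equal to $\Theta$ on $\{ d \le \rho \}$ and to $0$
on $\{ d \ge 2\rho \}$. For $x \in \RR^n$ define
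\[
W(x) := \inf \, \{ t + \omega(z(t)) \} \,,
\]
the infimum being over $t \ge 0$ and trajectories $z(\cdot)$ from $x$ generated by
schedules from $\cK$. Then $0 \le W \le \Theta$, and $W \le (1 - 4\epsilon)\theta$ on
$\cP$. Only $t \le \Theta$ matters in the infimum, so $W$ is Lipschitz, say with constant $M$.

Choose $\Lambda > 0$ with $M/\Lambda < \rho$ and $2\lambda M^2/\Lambda < \epsilon$, and put
\[
W_\Lambda(x) := \min_{z \in \RR^n} \{ W(z) + \Lambda \| x - z \|^2 \} \le W(x) \,.
\]
This function is also $M$-Lipschitz. For $x \in \cP$ fix a minimizer $z_x$. Then
$\| x - z_x \| \le M/\Lambda$, so $d(z_x) < \rho$. Also $W(z_x) \le W(x) < \Theta$.

For small $s > 0$, every schedule from $\cK$ keeps $z_x$ in $\{ d < \rho \}$ up to time
$s$. Take one whose cost from $z_x$ is less than $\min\{ \Theta, W(z_x) + s^2 \}$. It must
last longer than $s$, so its trajectory satisfies $W(z(s)) \le W(z_x) - s + s^2$. By
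minimality of $z_x$,
\begin{align*}
s - s^2 &\le \Lambda \| x - z(s) \|^2 - \Lambda \| x - z_x \|^2 \\
&\le s \max_{\kappa \in \cK} \, 2\Lambda (z_x - x) \cdot g_\kappa(z_x) + O(s^2) \,.
\end{align*}
Letting $s \downarrow 0$, we find $\kappa_x \in \cK$ whose field $g_x$ satisfies
$2\Lambda (x - z_x) \cdot g_x(z_x) \le -1$. Define
\[
V_x(y) := W(z_x) + \Lambda \| y - z_x \|^2 + \| y - x \|^2 \,.
\]
Then $V_x(x) = W_\Lambda(x)$, $V_x(y) \ge W_\Lambda(y) + \| y - x \|^2$, and
\[
\nabla V_x(x) \cdot g_x(x) \le -1 + 2\Lambda\lambda \| x - z_x \|^2 < -1 + \epsilon \,.
\]

The functions $W_\Lambda$, $V_x$ and $\nabla V_x \cdot g_x$ are Lipschitz on $\cP$ with a
constant $C$ independent of $x \in \cP$. Let $\cN \subset \cP$ be a finite $\delta$-net of
$\cP$, and let $V := \min_{x \in \cN} V_x$. Then $V \le W_\Lambda + 2C\delta$ on $\cP$. If
$y \in \cP$, $x \in \cN$ and $V_x(y) = V(y)$, it follows that $\| y - x \|^2 \le 2C\delta$.
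For $\delta$ small, we therefore have $\nabla V_x(y) \cdot g_x(y) < -(1 - 2\epsilon)$ for
all such pairs, and $V < (1 - 2\epsilon)\theta$ on $\cP$. Dividing every $V_x$ by
$1 - 2\epsilon$ gives (V1) and (V2).

The quadratics have a common Hessian, so their differences are affine and the $\cR_i$ are
polyhedra. The $n$-dimensional sets among the $\cR_i \cap \cP$ have a union that is closed
and dense in $\cP$, so they cover $\cP$. Discarding the other indices does not change $V$
on $\cP$, and gives (V3).
\end{proof}

We now construct the patches. Let $\cN(y) := \{ i \in \cN ~|~ y \in \cR_i \}$. Fix
$x \in \cP$ and $i \in \cN(x)$, and put
\[
J := \{ j \in \cN(x) ~|~ \nabla V_j(x) \cdot g_i(x) < -1 \} \,.
\]
By (V2), $i \in J$. The line spanned by $g_i(x)$ meets the hyperplane
$\{ w ~|~ \nabla V_i(x) \cdot w = -1 \}$ at a positive multiple of $g_i(x)$. Take an
$(n-1)$-simplex in this hyperplane containing that point in its relative interior. Let
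$\Delta_0$ be the $n$-simplex having this {\em base} and the apex $-g_i(x)$. Then
$0 \in \intr \Delta_0$, and $\nu \cdot g_i(x) < 0$ for the outward normal $\nu$ of each
{\em lateral} facet, that is, each facet other than the base.

Put $\Delta := x + \delta \Delta_0$ and $c_x := V(x) - \delta/2$. We choose $\delta > 0$,
depending on $x$ but not on $i$, so small that:
\begin{enumerate}
\item[(a)]
$\cN(y) \subset \cN(x)$ for all $y \in \Delta$.
\item[(b)]
On $\Delta$, $\nabla V_j \cdot g_i < -1$ for $j \in J$, and
$\nabla V_j \cdot g_i < \nabla V_k \cdot g_i$ for $j \in J$, $k \in \cN(x) \setminus J$.
\item[(c)]
On $\Delta$, $\nu \cdot g_i < 0$ for each lateral normal $\nu$.
\item[(d)]
$V < c_x$ on the base of $\Delta$.
\end{enumerate}
Properties (a)--(c) follow from continuity. Property (d) holds because
$V \le V_i = V(x) - \delta + O(\delta^2)$ on the base. The {\em patch} associated with
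$(x,i)$ is the compact set
\[
\cE := \Delta \cap \bigcup_{j \in J} \cR_j \,.
\]
Its {\em law} is $\kappa_i$, its {\em level} is $c_x$, and its {\em base} is that of
$\Delta$. On $\cE$ we have $V = \min_{j \in J} V_j$. By (b), $V$ therefore decreases at
least at unit rate along any solution of $\dot{z} = g_i(z)$ that lies in $\cE$. The next
lemma shows that such a solution can leave $\cE$ only through the base.

\begin{lem}
\label{lem:patch}
Let $z(\cdot)$ be a curve such that $y := z(0)$ is in $\cE$ but not on its base.
\begin{enumerate}
\item[(i)]
If $z$ has right derivative $g_i(y)$ at $0$, then $z(t) \in \intr \cE$ for small $t > 0$.
\item[(ii)]
If $z$ has left derivative $g_i(y)$ at $0$, and $z(t) \in \cE$ for all $t < 0$ near $0$,
then $y \in \intr \cE$.
\end{enumerate}
\end{lem}

\begin{proof}
The set $\{ w \in \intr \Delta ~|~ \cN(w) \subset J \}$ is open and contained in $\cE$. We
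show that the points in question belong to it.

(i) By (c), $z(t) \in \intr \Delta$ for small $t > 0$. Pick $j \in J \cap \cN(y)$. For
$k \in \cN(x) \setminus J$, the function $(V_k - V_j)(z(t))$ is nonnegative at $0$, and by
(b) it has a positive right derivative there. So $k \notin \cN(z(t))$ for small $t > 0$.
By (a), $\cN(z(t)) \subset J$.

(ii) If $y$ were on a lateral facet, (c) would give $z(t) \notin \Delta$ just before time
$0$. So $y \in \intr \Delta$. Suppose $k \in \cN(y) \setminus J$. For every $j \in J$, the
function $(V_k - V_j)(z(t))$ is nonpositive at $0$, and by (a) and (b) it has a positive
left derivative there. Hence $V_k(z(t)) < \min_{j \in J} V_j(z(t))$ just before time $0$.
This contradicts $z(t) \in \cE$.
\end{proof}

\begin{thm}
\label{thm:pwa}
Let $\theta : \cP \to \RR$ be continuous with $\tau < \theta$ on $\cP$. Then $\reach$ by a
piecewise affine feedback under which every closed-loop trajectory from $x_0 \in \cP$
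exits before time $\theta(x_0)$. Moreover, there is an integer $q$ such that every
closed-loop trajectory consists of at most $q$ arcs, each generated by a safe law.
\end{thm}

\begin{proof}
{\em The feedback.}
For $x \in \cP$, let $\Omega_x$ be an open neighborhood of $x$ on which $V > c_x$, and
which lies in the simplex $\Delta$ of $(x,i)$ for every $i \in \cN(x)$. If
$y \in \Omega_x$, then any $i \in \cN(y)$ belongs to $\cN(x)$ by (a), and $y$ lies in the
patch of $(x,i)$. So $\Omega_x$ is covered by patches of level $c_x$.

Choose finitely many $\Omega_x$ covering $\cP$, and let $\Omega$ be their union. List the
patches of the chosen points as $\cE_1,\ldots,\cE_q$, so that their levels satisfy
$c_1 \ge \cdots \ge c_q$. From here on, $\kappa_\alpha$ and $g_\alpha$ denote the law and
the field of $\cE_\alpha$. For $y \in \Omega$ define
\[
\alpha(y) := \max \{ \alpha ~|~ y \in \cE_\alpha \} \,, \qquad
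f(y) := \kappa_{\alpha(y)}(y) \,.
\]
Each $y \in \Omega$ lies in a patch of level less than $V(y)$, so the ordering gives
\begin{equation}
\label{eq:level}
V(y) > c_{\alpha(y)} \,, \qquad y \in \Omega \,.
\end{equation}
By (d), $y$ is not on the base of $\cE_{\alpha(y)}$. Condition (iii) of
Problem~\ref{prob0} holds because the laws are safe. Condition (ii) holds by (b), since
the gradients $\nabla V_j$ are bounded on $\cP$.

{\em Existence of trajectories.}
Let $y \in \Omega$. By Lemma~\ref{lem:patch}(i), the solution of
$\dot{z} = g_{\alpha(y)}(z)$ from $y$ stays in $\cE_{\alpha(y)}$ for a short time. It also
avoids the patches of higher index for a short time, since they are closed. So it is a
local closed-loop solution, and its right derivative at the initial time is $Y(y,f(y))$.

{\em Number of arcs.}
Let $z(\cdot)$ be any closed-loop trajectory. Let $\Sigma$ be the set, of full measure, of
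times at which $z$ is differentiable and satisfies the closed-loop equation. We claim that
$\alpha(z(t))$ is nondecreasing on $\Sigma$. Suppose instead that $t_1 < t_2$ are in
$\Sigma$ and $\alpha(z(t_1)) > \alpha(z(t_2))$. Let $\beta$ be the largest value of
$\alpha(z(t))$ on $\Sigma \cap [t_1,t_2]$, attained at $s$. Then $z(t_2) \notin \cE_\beta$,
so
\[
s' := \max \{ t \ge s ~|~ z([s,t]) \subset \cE_\beta \} < t_2 \,.
\]
By Lemma~\ref{lem:patch}(i), $s' > s$. On $\Sigma \cap [s,s']$ we have
$\alpha(z(t)) = \beta$. Hence $z$ is a classical solution of $\dot{z} = g_\beta(z)$ on
$[s,s']$, and $V(z(s')) \ge c_\beta$ by \eqref{eq:level} and continuity. By (d), $z(s')$ is
not on the base of $\cE_\beta$. Lemma~\ref{lem:patch}(ii) now gives
$z(s') \in \intr \cE_\beta$, contradicting the definition of $s'$. This proves the claim.
It follows that $z(\cdot)$ consists of at most $q$ arcs, each lying in some $\cE_\alpha$
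and solving $\dot{z} = g_\alpha(z)$.

{\em Exit.}
Let $z(0) = x_0 \in \cP$. Since $V$ decreases at least at unit rate on each arc,
\[
0 \le V(z(t)) \le V(x_0) - t \,.
\]
So the interval of existence is bounded. As $z$ is Lipschitz, it has a limit at the right
endpoint. By maximality and local existence, this limit is outside $\Omega$. Thus
$T := \max \{ t ~|~ z([0,t]) \subset \cP \}$ exists, and
$T \le V(x_0) < \theta(x_0)$. Just after $T$ the trajectory follows one safe law. By
Lemma~\ref{lem:safe}, it exits through $\cF_0$ at time $T$. This proves condition (i).

{\em The triangulation.}
Consider the following finite family of polyhedra: $\cP$, the sets $\cR_j$, the simplices
$\Delta$ of the $q$ patches, and the pieces on which the laws $\kappa_\alpha$ are affine.
The hyperplanes defining them cut $\cP$ into a polytopal complex. Take its barycentric
subdivision. Given a member of the family, each $n$-simplex of this triangulation either
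lies in it or has interior disjoint from it. In particular, every $\kappa_\alpha$ is affine
on every $n$-simplex.

If $\cE_\alpha$ is the patch of $(x,i)$, then $\cE_\alpha \cap \cP$ is the union of the
polytopes $\Delta \cap \cR_j \cap \cP$, $j \in J$. Each is $n$-dimensional, because $x$
lies both in $\intr \Delta$ and in the $n$-dimensional convex set $\cR_j \cap \cP$. Hence
$\cE_\alpha \cap \cP$ is a union of $n$-simplices. Label each $n$-simplex $\cS$ with the
largest $\alpha$ such that $\cS \subset \cE_\alpha$, and assign to it the affine map
$\kappa_\alpha|_{\cS}$. Number the simplices so that their labels are nondecreasing. For
$y \in \cP$, the largest label of a simplex containing $y$ is $\alpha(y)$. So (DS) holds.
\end{proof}

With our numbering, trajectories move toward higher labels, whereas in \cite{BG} they move
toward lower indices. We have now reached the main result.

\begin{thm}
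\label{thm:main}
Let $\cP \subset \RR^n$ be an $n$-dimensional polytope with exit facet $\cF_0$. Consider
system \eqref{eq:sys} with arbitrary $A$, $B$, $a$ and a nonempty polyhedral input set
$\cU$. With exit understood as in Definition~\ref{def:exit}, the following are equivalent:
\begin{enumerate}
\item
$\reach$ by piecewise affine feedback.
\item
$\reach$ by open-loop controls.
\end{enumerate}
When they hold, $T^*$ is bounded and upper semicontinuous. For every continuous
$\theta : \cP \to \RR$ with $\theta > T^*$, the feedback can then be chosen so that every
closed-loop trajectory from $x_0 \in \cP$ exits at a time $T$ with
\[
T^*(x_0) \le T < \theta(x_0) \,,
\]
after a uniformly bounded number of switches between safe laws.
\end{thm}

\begin{proof}
A closed-loop trajectory $z(\cdot)$ is generated by the open-loop control $f(z(t))$. This
gives (1) $\Longrightarrow$ (2) and the lower bound on $T$. Suppose (2) holds. By
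Theorem~\ref{thm:inv}, the invariance conditions are solvable. By Theorem~\ref{thm:tau},
$T^* = \tau$ is upper semicontinuous. Being finite on the compact set $\cP$, it is
bounded, so continuous functions $\theta > T^*$ exist. Theorem~\ref{thm:pwa} applies to
each of them.
\end{proof}

Taking $\theta$ constant shows that the infimum, over PWA solutions of RCP, of the
worst-case exit time is $\max_{\cP} T^*$. If $T^*$ is continuous, one may take
$\theta = T^* + \epsilon$ for any $\epsilon > 0$. The same lemmas give a result in which
nothing is assumed about how, or whether, open-loop trajectories leave $\cP$.

\begin{thm}
\label{thm:eta}
Let $\cP$ and system \eqref{eq:sys} be as in Theorem~\ref{thm:main}. Suppose that from each
point of $\cP$ some trajectory reaches $\cF_0$ without leaving $\cP$. Then for all
sufficiently small $\eta > 0$, RCP on $\cP_\eta := \cP \cap \{ \ell_0 \ge \eta \}$ with exit
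facet $\cP \cap \{ \ell_0 = \eta \}$ is solvable by piecewise affine feedback.
\end{thm}

\begin{proof}
Let $0 < \eta < \min_{j \in I} \max_{\cF_j} \ell_0$. The non-exit facets of $\cP_\eta$ are
$\cF_j \cap \cP_\eta$, $j \in I$, so $\cQ$ is unchanged. From each point of $\cP_\eta$ some
trajectory stays in $\cQ$ on an interval $[0,T]$, with $T > 0$, and ends outside
$\cP_\eta$. By Theorem~\ref{thm:inv}, the invariance conditions for $\cP_\eta$ are
solvable. By Lemma~\ref{lem:before}, the switched exit time for $\cP_\eta$ is finite. It is
upper semicontinuous, hence bounded on $\cP_\eta$, and Theorem~\ref{thm:pwa} applies with
$\theta$ constant.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Equilibria in the interior}
Consider the double integrator $\dot{x}_1 = x_2$, $\dot{x}_2 = u$, $u \in \RR$. Put
$p_1 := x_1 + x_2$ and $p_2 := 1 - x_1 - 2x_2$, and let
\[
\cP = \{ x ~|~ p_1 \ge 0, ~p_2 \ge 0, ~x_2 \ge -b \} \,, \qquad
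\cF_0 = \cP \cap \{ x_2 = -b \} \,.
\]
For $b = 0$ this is the planar design example of \cite{BG}. We take $0 < b < 1$. Then
$\cG = \conv\{ (0,0),(1,0) \}$ passes through the interior of the triangle, so the theorem
of \cite{BG} does not apply. The invariance conditions require $u \ge 0$ at $(0,0)$ and
$u \le 0$ at $(1,0)$. Hence every continuous feedback satisfying them has an equilibrium
on $\cG$.

One cannot cut $\cP$ along $\cO$ and pass through the two halves in a fixed order. Indeed,
$x_1 \ge b$ on $\cF_0$, and $x_1$ increases only where $x_2 > 0$. A trajectory from
$(s,-s)$, $0 < s < b$, must therefore cross $\cO$ upward and later cross it downward.

Open-loop solvability is easy to check. The law $u = (1 - x_1 - 3x_2)/2$ gives
$\dot{p}_1 = (1 - p_1)/2$ and $\dot{p}_2 = -p_2$. So the state stays in $\cQ$ and tends to
$(1,0)$. If it has not exited by the time it is close to $(1,0)$, apply a large negative
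constant input. Then $p_2$ increases, $x_1$ barely changes, and the state crosses $\cF_0$
transversally with $p_1$ close to $1 - b > 0$. By Theorem~\ref{thm:main}, RCP is solvable
by a PWA feedback whose worst-case exit time is as close to $\max_{\cP} T^*$ as desired.

\subsection{A convex input set that is not polyhedral}
Theorem~\ref{thm:main} fails for compact convex input sets in general. Let
$\cP = \conv\{0,e_1,e_2\} \subset \RR^2$ and $\cF_0 = \conv\{e_1,e_2\}$, and consider
\[
\dot{x}_1 = u_1 \,, \qquad \dot{x}_2 = x_1 - u_2 \,, \qquad
\cU = \{ u ~|~ u_1^2 \le u_2 \le 4 \} \,.
\]
From any initial state in $\cP$, apply $u_1(t) = \sqrt{x_1(0)} + t/2$ and $u_2 = u_1^2$ as
long as $u_1 \le 2$. Then $x_1 = u_1^2$ and $x_2$ is constant, so the trajectory stays in
$\cQ$ and exits through $\cF_0$. Thus $\reach$ by open-loop controls. At the origin,
however, the invariance conditions read $u_1 \ge 0$ and $u_2 \le 0$. They force $u = 0$,
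which gives zero velocity. So no feedback of any kind satisfies both (ii) and (iii) of
Problem~\ref{prob0}.

\section{Conclusion}

For affine systems on polytopes with polyhedral input sets, and with exit as in
Definition~\ref{def:exit}, piecewise affine feedback solves every reach control problem
that open-loop controls solve, and it does so in nearly optimal time. The position of the
possible equilibria has no bearing on this equivalence. Our argument does not estimate the
number of simplices. It would be of interest to know which systems, beyond those of
\cite{BG}, admit a triangulation of small size.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Let $x(\cdot)$ be the given trajectory from a vertex $p$, with input $u(\cdot)$. The
averages $\ol{u}(t) := t^{-1} \int_0^t u(s) \, ds$ lie in $\cU$ and are bounded as
$t \downarrow 0$, so they have a cluster point $u_p \in \cU$. We have
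$(x(t) - p)/t = Y(p,\ol{u}(t)) + O(t)$. If $j \in I$ and $p \in \cF_j$, then
\[
h_j \cdot (x(t) - p) = -\ell_j(x(t)) \le \ell_j(x(t))^- = o(t) \,.
\]
Hence $h_j \cdot Y(p,u_p) \le 0$, as required.

For the last statement, take a trajectory from $p$ that exits through $\cF_0$ at time $T$.
If $T > 0$, then $\ell_j(x(t))^- = 0$ for small $t$. If $T = 0$, then
$\ell_0(x(t))^- = O(t)$, and (E2) gives $\ell_j(x(t))^- = o(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
By the optimality conditions and Carath\'eodory's theorem for cones, $w = \Pi(v,b)$ if and
only if there are a possibly empty set $J$ of linearly independent rows of $G$ and a vector
$\mu$ such that
\[
v - w = G_J^T \mu \,, \qquad G_J w = b_J \,, \qquad \mu \ge 0 \,, \qquad Gw \le b \,.
\]
For fixed $J$, the two equations determine $(w,\mu)$ as a linear function of $(v,b)$. The
two inequalities then define a polyhedron of pairs $(v,b)$ on which $\Pi$ is linear. These
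finitely many polyhedra cover the domain of $\Pi$, which is convex. So $\Pi$ is CPA, and
hence Lipschitz. For the bound, let $b'$ be the componentwise maximum of $b$ and $Gv$. Then
$\Pi(v,b') = v$ and $b'_i - b_i = (Gv - b)_i^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Write $g := g_\kappa$. We first show that $z$ agrees with an analytic function on some
interval $[0,\gamma]$. This is the forward non-Zeno property of CPA systems \cite{TC11};
we include a short argument.

Put $p_0 := z(0)$. Suppose $p_k$ is a polynomial curve with $z - p_k = O(t^{k+1})$. One of
the polyhedra on which $g$ is affine contains $p_k(t)$ for a sequence $t \downarrow 0$, and
hence for all small $t \ge 0$. Call it $\cZ_k$. Then $z(0) + \int_0^t g(p_k(s)) \, ds$
agrees for small $t$ with a polynomial curve $p_{k+1}$, and $z - p_{k+1} = O(t^{k+2})$
because $g$ is Lipschitz. Some polyhedron $\cZ$ equals $\cZ_k$ for infinitely many $k$. Let
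$\tilde{g}$ be an affine map agreeing with $g$ on $\cZ$, and let $w$ solve
$\dot{w} = \tilde{g}(w)$, $w(0) = z(0)$. For each of these $k$, comparison with $p_k$ gives
$g(z) - \tilde{g}(z) = O(t^{k+1})$. By Gronwall's inequality $w - z = O(t^{k+2})$, so the
distance from $w(t)$ to $\cZ$ is $O(t^{k+1})$. Since $w$ is analytic and $k$ is arbitrarily
large, $w(t) \in \cZ$ for all small $t \ge 0$. There $w$ solves $\dot{w} = g(w)$, and
uniqueness gives $w = z$.

Each $\ell_j(z(t))$, $j = 0,\ldots,r$, therefore has constant sign for small $t > 0$. If
none is negative, the first alternative holds. Otherwise there are $b > 0$ and an integer
$k \ge 1$ such that
\[
\max_{0 \le j \le r} \ell_j(z(t))^- = b t^k + O(t^{k+1}) \,.
\]
Suppose $j \in I$ and $\ell_j(z(t)) < 0$ for small $t > 0$. Then $\ell_j(z(0)) = 0$. By
Lemma~\ref{lem:proj}, applied to $\cF_j = \cP \cap \{ \ell_j \le 0 \}$, the distance from
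$z(t)$ to $\cF_j$ is $O(t^k)$. Since $h_j \cdot g \le 0$ on $\cF_j$ and $g$ is Lipschitz,
$\bigl( h_j \cdot g(z(t)) \bigr)^+ = O(t^k)$. Integrating gives
$\ell_j(z(t))^- = O(t^{k+1})$. So the maximum is attained at $j = 0$, and
$\ell_0(z(t)) = -b t^k + O(t^{k+1})$. This proves (E1) and (E2) with $T = 0$.
\end{proof}

\end{document}
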